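# Spectral Positivity before the Replica Limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Toda lattice equation for the QCD partition functions $Z_n$ in the $\epsilon$-regime treats the quenched resolvent as the member $n=0$ of the family $G_n=n^{-1}\partial_x\log Z_n$. We ask which other members are resolvents of a positive, mass independent spectral density. For the chiral unitary ensemble at zero topological charge and real $n$, the answer is exactly those with $n\le1$. For $n<0$, positivity already holds at finite matrix size, for every Dyson index and topological charge. The proof rests on a Lee–Yang property of bosonic determinants that survives certain averages. For the Anderson model with independent, identically distributed potentials, this property holds on all finite lattices and for all $n<0$ if and only if the potential is an extended generalized gamma convolution. If the potential also has finite variance, the bosonic replica limit is uniform in the volume at each mass off the spectral axis. For Gaussian matrix disorder with flavor dependent sources we find a necessary and sufficient condition on the covariance.

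## I. Introduction

A replica calculation approaches the average resolvent of an operator $D$ through the functions $G_n(x)=n^{-1}\partial_x\log Z_n(x)$, where $Z_n(x)=\langle\det^n(D+x)\rangle$. At $n=0$ the result is the Stieltjes transform of a positive eigenvalue density. At $n\neq0$ there is no evident reason for this. The mass $x$ then also enters the weight, which becomes complex as $x$ is continued towards the spectrum, and $Z_n$ may even vanish.

The difficulties of the replica trick are well documented [1,2]. Exact results were obtained only after its connection with integrable systems had been found [3,4]. Splittorff and Verbaarschot [5] showed that the fermionic ($n>0$) and bosonic ($n<0$) partition functions of QCD in the $\epsilon$-regime belong to a single Toda lattice, joined at $n=0$ by the supersymmetric partition function. With suitable normalizations their equation reads

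$$\frac1x\,\partial_x\big(xG_n\big)=2\,\frac{Z_{n+1}Z_{n-1}}{Z_n^2}.\tag{1}$$

Nothing in (1) singles out the quenched site. It is therefore natural to ask which other sites of the lattice, and which points between them, carry a positive spectral density. We show that for the chiral unitary ensemble (chUE) at zero topological charge these are precisely the real numbers $n\le1$.

The bosonic part of this answer does not come from integrability. It follows from a class of zero-free functions of several complex variables that is closed under integration. The same class applies to disordered systems in any dimension, where we determine the diagonal and the Gaussian disorder that preserve it. For diagonal disorder of this kind with finite variance, we deduce that the replica limit commutes with the thermodynamic limit at complex mass. The usual convexity arguments [1] are not available there.

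The closest earlier results concern a single random variable. The Stieltjes representations of quotients of Macdonald and Tricomi functions [6] settle $n=-1$ in the microscopic limit, and the chiral ensembles with one eigenvalue. A single Gaussian site leads to the Askey–Wimp distributions and the Markov–Krein correspondence [7], and to the holomorphic Burgers equation [8]. For a single site with a positive potential, the sufficiency part of our Theorem 3 at one mass follows from Bondesson's theorem on products of generalized gamma convolutions [9]. The strategy of propagating a half-plane property through linear operations is taken from the Lee–Yang theory of polynomials [10]. A zero-free region for matrix Airy integrals was recently obtained by Fyodorov [11]. We know of no previous positivity theorem for arbitrary real $n<0$ and arbitrary matrix size.

Section II contains the definitions and section III the basic averaging lemma. The Toda lattice hierarchy is treated in section IV and disordered systems in section V. We conclude in section VI. Two proofs are given in the appendices.

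## II. Definitions of Replica Resolvents and Passive Functions

Let $\mathbb H=\{x:\operatorname{Re}x>0\}$. For an $L\times L$ matrix $M$ we write $\operatorname{Re}M=(M+M^\dagger)/2$. On the convex set $\operatorname{Re}M>0$ we use the branch of $\det^nM$ that is positive for Hermitian $M$. If $\operatorname{Re}M\ge\eta>0$, then

$$\operatorname{Re}M^{-1}>0,\qquad\|M^{-1}\|\le1/\eta,\qquad|\det M|\ge\eta^L.\tag{2}$$

For a random anti-Hermitian matrix $D$, real $n$ and $x\in\mathbb H$ we set

$$Z_n(x)=\langle{\det}^n(D+x)\rangle,\qquad G_n=\frac1n\partial_x\log Z_n,\qquad G_0=\Big\langle\operatorname{Tr}\frac1{D+x}\Big\rangle.\tag{3}$$

We call a holomorphic function $F$ on $\mathbb H^d$ **passive** if it has no zeros and

$$\operatorname{Re}\,(-\partial_k\log F)\ge0,\qquad k=1,\dots,d.$$

Thus $|F|$ does not increase with any $\operatorname{Re}z_k$. Passivity is preserved by taking products, by fixing or identifying variables, and by replacing a variable by a sum of variables plus an imaginary constant. By Hurwitz's theorem, a locally uniform limit of passive functions is either passive or identically zero.

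We use two standard forms of the Herglotz representation of a holomorphic function $u$ on $\mathbb H$ with $\operatorname{Re}u\ge0$. If $x|u(x)|$ stays bounded as $x\to+\infty$, then

$$u(x)=\int\frac{d\rho(\lambda)}{x+i\lambda},\qquad\rho\ge0,\qquad\rho(\mathbb R)=\lim_{x\to+\infty}xu(x).\tag{4}$$

If instead $u$ is real on the real axis, then

$$u(x)=cx+\int\frac{x\,d\rho(\lambda)}{x^2+\lambda^2},\qquad c\ge0,\qquad\rho\ge0\text{ even}.\tag{5}$$

For $n<0$, dominated convergence gives $x^{-nL}Z_n\to1$ and $xG_n\to L$ as $x\to+\infty$. Hence $Z_n$ is passive if and only if $G_n$ is the resolvent (4) of a positive measure of total mass $L$.

## III. The Average over One Gamma Variable

Sums of passive functions are in general not passive, so an arbitrary average destroys the property. Gamma averages are an exception. Let $\gamma_a$ have the density $t^{a-1}e^{-t}/\Gamma(a)$ on $t>0$.

**Lemma 1.** *Let $F$ be passive on $\mathbb H^d$ and bounded on each set $\{\min_k\operatorname{Re}z_k\ge\eta\}$, $\eta>0$. For every $a>0$,*

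$$F_a(z,A)=\langle F(z_1+A\gamma_a,z_2,\dots,z_d)\rangle\tag{6}$$

*is passive in $(z,A)\in\mathbb H^{d+1}$. For imaginary $A$ it is passive in $z$.*

The proof uses the following statement, which is established in Appendix A.

**Lemma 2.** *Let $f(\tau,z)$ be passive on $\mathbb H^{1+d}$, with $\operatorname{Re}(-\partial_\tau\log f)\ge c>0$. Then $g(\tau,z)=\int_0^\infty f(\tau+t,z)\,dt$ is passive.*

*Proof of Lemma 1.* Fix $A\in\mathbb H$ and first take $a\le1$. The function

$$f(\tau,z)=\tau^{a-1}e^{-\tau/A}F(z_1+\tau,z_2,\dots,z_d)$$

satisfies the hypothesis of Lemma 2 with $c=\operatorname{Re}(1/A)$. As $\tau\downarrow0$ the modulus of $g(\tau,z)$ increases, so the limit is nonzero and passive in $z$. Rotating the contour to the ray through $A$ shows that this limit equals $\Gamma(a)A^aF_a(z,A)$. For general $a$ we write $\gamma_a$ as a sum of independent gamma variables of shape at most one and repeat the argument. The bound on $F$ is inherited at each step.

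It remains to control the dependence on $A$. Differentiation and integration by parts give

$$\partial_AF_a=a\,\partial_1F_{a+1},\qquad F_a=F_{a+1}-A\,\partial_1F_{a+1}.$$

With $v=-\partial_1\log F_{a+1}$, for which we already know that $\operatorname{Re}v\ge0$, we obtain

$$-\partial_A\log F_a=\frac{av}{1+Av}.\tag{7}$$

The real part of this expression is $a(\operatorname{Re}v+|v|^2\operatorname{Re}A)/|1+Av|^2\ge0$.

Finally, let $A$ approach the imaginary axis horizontally. Then $|F_a|$ does not decrease, so the limit is nonzero and passive in $z$. ∎

## IV. Positivity in the Toda Lattice Hierarchy

The nonzero eigenvalues of a chiral Gaussian ensemble are $\pm i\sqrt{t_k}$, $k=1,\dots,N$. The $t_k>0$ have a joint density proportional to

$$\prod_{j<k}|t_j-t_k|^\beta\prod_kt_k^{\alpha-1}e^{-t_k},\tag{8}$$

where $\alpha=\beta(\nu+1)/2$ at topological charge $\nu\ge0$. We omit the zero modes, which only add $\nu/x$ to $G_n$, so that $\det(D+x)=\prod_k(x^2+t_k)$.

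### A. Any Number of Bosonic Flavors

**Theorem 1.** *For all $N\ge1$, $\beta>0$, $\alpha>0$ and real $n<0$, the partition function $Z_n(x)$ of the ensemble (8) has no zeros in $\mathbb H$, and $G_n$ is the resolvent of a positive measure of mass $2N$.*

*Proof.* We use the bidiagonal model of Dumitriu and Edelman [12]. It states that $\pm\sqrt{t_k}$ are distributed as the eigenvalues of a real symmetric tridiagonal matrix $J$ of size $2N$ with zero diagonal, whose squared off-diagonal entries are independent gamma variables. Their shapes will not matter.

Put $p=-n$. Let $P_L(z_1,\dots,z_L)$ be the leading $L\times L$ minor of $\operatorname{diag}(z)+iJ$, and let $F^{(L)}=\langle P_L^{-p}\rangle$. By (2), $F^{(L)}$ has the bound required in Lemma 1. We show by induction that it is passive, starting from $F^{(0)}=1$ and $F^{(1)}=z_1^{-p}$.

Let $\gamma_a$ be the variable that couples the sites $L$ and $L+1$. Then

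$$P_{L+1}=z_{L+1}P_L+\gamma_aP_{L-1}=z_{L+1}\,P_L(z_1,\dots,z_L+\gamma_a/z_{L+1}).\tag{9}$$

Hence $F^{(L+1)}=A^pF^{(L)}_a(z,A)$ with $A=1/z_{L+1}$, where the average (6) acts on $z_L$. By Lemma 1 this function has no zeros, and its logarithmic derivatives in $z_1,\dots,z_L$ have the correct sign. For the new variable,

$$-\partial_{z_{L+1}}\log F^{(L+1)}=pA-A^2u(A),\qquad u=-\partial_A\log F_a^{(L)},\quad\operatorname{Re}u\ge0.\tag{10}$$

We claim that $\limsup_{A\to+\infty}A|u(A)|\le p$.

If $a\le p$, this follows from (7), since $|Av|\le|1+Av|$ for $A>0$.

If $a>p$, write $P_{L+1}=P_{L-1}(\gamma_a+\varepsilon R)$, where $\varepsilon=z_{L+1}>0$ and $R=P_L/P_{L-1}\in\mathbb H$. We have $|\gamma_a+\varepsilon R|\ge\max(\gamma_a,\varepsilon|R|)$ and $\langle\gamma_a^{-p}\rangle<\infty$. Dominated convergence as $\varepsilon\to0$ therefore gives

$$F^{(L+1)}\to\langle\gamma_a^{-p}\rangle F^{(L-1)}\ne0,\qquad\varepsilon\partial_\varepsilon F^{(L+1)}=-p\Big\langle P_{L+1}^{-p}\frac{\varepsilon R}{\gamma_a+\varepsilon R}\Big\rangle\to0.$$

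By (10), $Au(A)\to p$. This proves the claim.

Thus $u$ has the representation (4) with a measure $\rho$ of mass $m\le p$, and

$$pA-A^2u(A)=(p-m)A+\int\frac{i\lambda A}{A+i\lambda}\,d\rho(\lambda).$$

The integrand has real part $\lambda^2\operatorname{Re}A/|A+i\lambda|^2\ge0$, which completes the induction. The theorem follows on setting all $z_k=x$ in $F^{(2N)}$. ∎

### B. At Most One Fermionic Flavor

For the rest of this section $\beta=2$ and $\nu=0$, and we write $Z_n=\langle\prod_k(s+t_k)^n\rangle$ with $s=x^2$. We show that positivity at finite $N$ extends to $0\le n\le1$. This is clear for $n=0$. It is also clear for $n=1$, where $Z_1$ is a Laguerre polynomial in $-s$.

For $0<n<1$, Andréief's identity gives $Z_n=\det T(s)$ with

$$T_{jk}(s)=\int_0^\infty(s+t)^nL_j(t)L_k(t)e^{-t}dt,\qquad0\le j,k<N,$$

where the $L_j$ are the Laguerre polynomials. For $\operatorname{Im}s\ge0$ the argument of $(s+t)^n$ lies in $[0,\pi n]$, a sector of opening less than $\pi$. The eigenvalues of $T$ are therefore nonzero and lie in the same sector. Consequently $\theta=\operatorname{Im}\log Z_n$ is bounded and harmonic in the upper half-plane, and continuous up to the boundary.

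For real $s$ we have $T=T_++e^{i\pi n}T_-$, where $T_\pm$ is the integral of $|s+t|^nL_jL_ke^{-t}$ over $\pm(s+t)>0$. As quadratic forms, $T_+>0$ increases with $s$ and $T_-\ge0$ decreases. By the min-max principle the eigenvalues $\mu_j$ of $T_+^{-1}T_-$ are nonincreasing in $s$. The same is then true of

$$\theta(s)=\sum_j\arg(1+e^{i\pi n}\mu_j),$$

which vanishes for $s\ge0$. The Poisson formula now gives

$$\partial_s\log Z_n=\frac1\pi\int_0^\infty\frac{d\theta(-t)}{s+t},$$

where the additive constant is fixed at $s=+\infty$. The measure $d\theta(-t)$ is positive, so $G_n$ has the form (5) with $c=0$.

### C. The Microscopic Limit

We now rescale the mass by setting $s=x^2/4N$, and denote the finite $N$ quantities by $Z_n^N(x)$ and $G_n^N(x)$.

**Theorem 2.** *Consider the chUE with $\nu=0$. For every real $n$ and $x>0$, the ratio $Z_n^N(x)/Z_n^N(1)$ has a positive limit $Z_n(x)$. Up to normalization these functions satisfy (1). There is a positive measure $\rho_n$ such that*

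$$G_n(x)=\int\frac{x\,d\rho_n(\lambda)}{x^2+\lambda^2}\tag{11}$$

*if and only if $n\le1$. In that case $Z_n$ extends to $\mathbb H$ without zeros.*

At integer $n$ these are the partition functions of [5]. The measures $\rho_n$ connect three known cases. The measure $\rho_1$ has unit masses at the zeros of $J_0$, while $\rho_0$ and $\rho_{-1}$ have the densities

$$\frac{|\lambda|}2\big(J_0^2+J_1^2\big)\qquad\text{and}\qquad\frac2{\pi^2|\lambda|\,(J_0^2+Y_0^2)},$$

with the Bessel functions evaluated at $|\lambda|$.

*Proof.* We first collect three facts.

*The Toda lattice equation at finite $N$.* Equations of this type are known from Painlevé theory [3,13], and we include a short derivation. For $s>0$ let $\pi_k$ be the monic orthogonal polynomials of the weight $W=(s+t)^ne^{-t}$, with squared norms $h_k$. Let $\langle\cdot\rangle_n$ be the average in the corresponding ensemble, and put

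$$r=\frac1{h_{N-1}}\int\frac{\pi_N\pi_{N-1}W}{s+t}\,dt.$$

The standard formulas for the average of a characteristic polynomial and of its inverse give

$$\frac{Z^N_{n+1}Z^N_{n-1}}{(Z^N_n)^2}=-\frac{\pi_N(-s)}{h_{N-1}}\int\frac{\pi_{N-1}W}{s+t}\,dt=1-r.$$

The last step uses that $(\pi_N(t)-\pi_N(-s))/(t+s)$ is monic of degree $N-1$. Rescaling the eigenvalues by $s$ gives $s\partial_s\log Z_n^N=N^2+nN-\langle\sum t_k\rangle_n$. The subleading coefficient of $\pi_N$ is $-\langle\sum t_k\rangle_n$, so differentiating $\int\pi_N\pi_{N-1}W=0$ gives $\partial_s\langle\sum t_k\rangle_n=nr$. Together,

$$\frac{Z^N_{n+1}Z^N_{n-1}}{N(Z^N_n)^2}=\frac1N+\frac1x\partial_x\big(xG_n^N\big).\tag{12}$$

The case $n=0$ follows by continuity.

*Monotonicity in $n$.* For $x>0$, $G_n^N=\langle\operatorname{Tr}(D+x)^{-1}\rangle_n$ is positive. Its derivative in $n$ is the covariance of two linear statistics, one with a decreasing test function $f$ and one with an increasing test function $g$. In terms of the projection kernel $K$ of the ensemble, this covariance is

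$$\frac12\iint(f(t)-f(t'))(g(t)-g(t'))K(t,t')^2\,dt\,dt'\le0.$$

Thus $G_n^N(x)$ is nonincreasing in $n$.

*Known limits.* The quenched resolvent converges to $G_0=x(I_0K_0+I_1K_1)$ [14], which tends to $1$ at large $x$. For $n>0$, shifting the eigenvalues by $s$ shows that $Z_n^N(x)/Z_n^N(0)$ is $e^{x^2/4}$ times the probability that the Laguerre ensemble with weight $t^ne^{-t}$ has no eigenvalue below $s$. This probability converges to the gap probability of the Bessel process of index $n$, whose mean number of points in the gap is $O(x^{2n+2})$ [15]. So the limit $Z_n$ exists, and

$$\log\frac{Z_n(x)}{Z_n(0)}=\frac{x^2}4+O(x^{2n+2}),\qquad x\to0.\tag{13}$$

Since $0\le G_n^N\le G_0^N$, we also have $\log Z_n(x)=O(x)$ as $x\to\infty$ for all $n\ge0$.

*Descent along the lattice.* Let $n\le1$ and suppose that the limit $Z_n$ exists, with $\log Z_n=O(x)$. By subsections A and B, $\operatorname{Re}G_n^N\ge0$ on $\mathbb H$. These functions form a normal family, and their integrals over real intervals converge. They therefore converge locally uniformly to a function $G_n$ of the form (5). The growth bound forces $c=0$, which proves (11) for this $n$. It follows that

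$$\mathcal R_n(x)\equiv\frac1x\partial_x(xG_n)=\int\frac{2\lambda^2\,d\rho_n(\lambda)}{(x^2+\lambda^2)^2}.$$

This is strictly positive unless $xG_n$ is constant. That possibility is excluded by (13) for $n>0$, and by $G_n\ge G_0$ for $n\le0$. Moreover, $x^{-4}\le\mathcal R_n(x)/\mathcal R_n(1)\le1$ for $x\ge1$.

Suppose that $Z_{n+1}$ also exists and obeys the growth bound. Then (12) shows that $Z_{n-1}$ exists, is proportional to $\mathcal R_nZ_n^2/Z_{n+1}$, and obeys the same bound. Starting from $0\le n<1$, we reach every negative $n$. Equation (1) is the limit of (12), taken for $n>1$ in the sense of distributions in $x$.

*Failure for $n>1$.* If (11) held, then as a function of $w=x^2\in(0,1)$ we would have

$$\partial_w^2\log Z_n\le-\frac n2\int\frac{d\rho_n(\lambda)}{(1+\lambda^2)^2}.$$

But (13) gives $\log Z_n=\text{const}+w/4+o(w^2)$. Comparing second differences forces $\rho_n=0$. Then $Z_n$ is constant, contrary to (13). ∎

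## V. Positivity in Disordered Systems

Let $V$ be a random Hermitian $L\times L$ matrix. We call $V$ **passive disorder** if

$$Z(\{y_b\})=\Big\langle\prod_b{\det}^{-p_b}(y_b+iH_b+iV)\Big\rangle\tag{14}$$

is passive in the masses $y_b$ for every finite collection of real numbers $p_b>0$ and fixed Hermitian matrices $H_b$. For such disorder and $D=i(H+V)$, every $G_n$ with $n<0$ is the resolvent of a positive measure of mass $L$.

### A. Diagonal Disorder

Let $\mathcal T$ be the weak closure of the laws of finite sums $c_0+\sum_jc_j\gamma_{a_j}$, with real $c_j$ and independent gamma variables. These are Thorin's extended generalized gamma convolutions [16]. They include the Gaussian, Cauchy, Laplace and lognormal laws. All of them are infinitely divisible, so the box and Bernoulli laws are not among them.

**Theorem 3.** *A diagonal matrix with independent entries whose laws belong to $\mathcal T$ is passive disorder. Conversely, let $V$ be a real random variable such that $\langle(x+iV)^{-p}\rangle$ is passive for a sequence $p\to\infty$. Then the law of $V$ belongs to $\mathcal T$.*

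Thus one isolated site decides the question for the Anderson model on all finite lattices.

*Proof.* By (2), the function

$$F(z,y)=\prod_b{\det}^{-p_b}(y_b+\operatorname{diag}(z)+iH_b)$$

is passive and has the bound required in Lemma 1. The disorder average replaces $z_k$ by $z_k+iV_k$. For finite gamma sums it preserves passivity, by repeated use of Lemma 1 with imaginary $A$. We then pass to weak limits of the laws and let $z\to0$. Both limits are locally uniform, by (2) and Vitali's theorem. Neither vanishes identically, because the average is asymptotic to $\prod_by_b^{-Lp_b}$ at large real masses.

For the converse, apply (4) to $-\partial_x\log\langle(x+iV)^{-p}\rangle$ and integrate from $x=1/\xi$ to infinity. This gives

$$\big\langle(1+i\xi V)^{-p}\big\rangle=\exp\Big[-\int\log(1+i\xi\lambda)\,d\rho(\lambda)\Big],\qquad\xi>0,\tag{15}$$

with a finite positive measure $\rho$. The upper limit is taken by monotone convergence in the real part and dominated convergence in the imaginary part. Complex conjugation extends (15) to $\xi<0$.

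The left side is $\langle e^{-i\xi\gamma_pV}\rangle$, with $\gamma_p$ independent of $V$. On discretizing $\rho$, the right side becomes a limit of the corresponding transforms of finite gamma sums. Hence the law of $\gamma_pV/p$ belongs to $\mathcal T$. It converges to the law of $V$ as $p\to\infty$. ∎

### B. The Order of the Limits

**Corollary.** *Let $D=i(H+V)$, where $H$ is any Hermitian matrix and $V$ is diagonal, with independent entries in $\mathcal T$ of variance at most $\sigma^2$. For $-1/4\le n<0$ and $x\in\mathbb H$,*

$$\frac1L\,|G_n(x)-G_0(x)|\le\frac{20\,|n|\,\sigma^2}{(\operatorname{Re}x)^3}.\tag{16}$$

The bound is independent of $L$ and $H$. Whenever $G_0/L$ has a thermodynamic limit, one may therefore take any limit point of $G_n/L$ first and let $n\uparrow0$ afterwards.

*Proof.* Put $p=-n$. Let $e^{-p\phi_j(z)}$ be the average of $\det^{-p}(\operatorname{diag}(z)+iH)$ over the shifts $z_k\to z_k+iV_k$ with $k\le j$. By the proof of Theorem 3, it is passive in $z$.

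The determinant equals the minor without site $j$ times $z_j+\Sigma$, where $\operatorname{Re}\Sigma\ge0$. The average of the power $-p$ of this minor is nonzero, again by Theorem 3. Dominated convergence then gives $z_j\partial_j\phi_{j-1}\to1$ as $z_j\to+\infty$. So $\partial_j\phi_{j-1}$ has the form (4) with a probability measure. As $z_j$ varies, $\operatorname{Im}\phi_{j-1}$ therefore changes by at most $\pi$, and $|\partial_j\phi_{j-1}|\le1/\operatorname{Re}z_j$.

Let $\varphi$ denote $\phi_{j-1}$ evaluated at $z_j+iV_j$, and set $Y=-p(\varphi-\langle\varphi\rangle)$, averaging over $V_j$ only. Then $\langle Y\rangle=0$ and $|\operatorname{Im}Y|\le\pi/4$. Jensen's inequality gives $\operatorname{Re}\langle e^Y\rangle\ge1/\sqrt2$. We fix the branch of $\phi_j$ by using the principal logarithm in $\phi_j=\langle\varphi\rangle-p^{-1}\log\langle e^Y\rangle$. Then

$$|\phi_j-\langle\varphi\rangle|\le\frac{\sqrt2}p\big\langle|e^Y-1-Y|\big\rangle\le\frac{2\sqrt2}p\big\langle\cosh|Y|-1\big\rangle.$$

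Let $V_j'$ be an independent copy of $V_j$, and let $\eta=\operatorname{Re}z_j$. The derivative bound shows that $|\varphi(V_j)-\varphi(V_j')|$ is at most the hyperbolic distance $\ell$ between the two arguments, where

$$\cosh\ell-1=\frac{(V_j-V_j')^2}{2\eta^2}.$$

By convexity and the inequality $\cosh p\ell-1\le p^2(\cosh\ell-1)$, we find $|\phi_j-\langle\varphi\rangle|\le2\sqrt2\,p\sigma^2/\eta^2$. Summing over the sites gives

$$\Big|\frac1n\log Z_n(x)-\langle\log\det(D+x)\rangle\Big|\le\frac{2\sqrt2\,Lp\sigma^2}{(\operatorname{Re}x)^2}.$$

Cauchy's estimate on a circle of radius $\operatorname{Re}x/3$ yields (16). ∎

### C. Gaussian Disorder

For Gaussian disorder the matrix need not be diagonal, and its entries need not be independent. In Appendix B we prove the following.

**Theorem 4.** *A centered Gaussian Hermitian matrix $V$ is passive disorder if and only if*

$$\big\langle(v^\dagger Vv)(w^\dagger Vw)\big\rangle\ge0\qquad\text{for all vectors }v,w.\tag{17}$$

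For a variance profile $\langle V_{ij}V_{kl}\rangle=S_{ij}\delta_{il}\delta_{jk}$, the left side is $\sum S_{ij}a_i\bar a_j$ with $a_i=\bar v_iw_i$. The condition is then that the matrix $S$ be positive semidefinite. This covers the Gaussian unitary ensemble with any external source, band matrices with such a profile, and orbital models with independent Gaussian unitary blocks and fixed hopping. The chiral ensembles violate (17), which is why section IV required a separate argument.

## VI. Conclusion

The quenched spectral density of the chUE at zero topological charge belongs to a family of positive measures indexed by the real flavor number. This family covers the entire bosonic side of the Toda lattice and ends at exactly one fermionic flavor, where the measure is concentrated on the zeros of $J_0$. On the bosonic side the underlying reason is the preservation of passivity under integration. We have also classified the independent, identically distributed potentials and the Gaussian matrices that are passive disorder.

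Several questions remain open. For the chiral ensembles we have treated only degenerate masses, and we have located the fermionic threshold only for $\beta=2$ and $\nu=0$. Theorem 3 excludes bounded nonconstant potentials at large $|n|$, but it does not decide their behavior at small $|n|$.

## Appendix A: The integral of a passive function

In this appendix we prove Lemma 2. Write $w=-\partial_\tau\log f$ and $u_k=-\partial_{z_k}\log f$. Since $|f(\tau+t,z)|\le e^{-ct}|f(\tau,z)|$, the function $g$ is holomorphic, with

$$\partial_\tau g=-f,\qquad|g|\le|f|/c.$$

We use two flows in $\tau$ at fixed $z$. Each has a bounded holomorphic velocity with positive real part. Such a flow exists for all $s\ge0$, the real part of $\tau(s)$ increases, and $|\tau(s)|$ grows at most linearly.

The first flow is $\dot\tau=1/w$. Along it $f(\tau(s))=e^{-s}f(\tau(0))$, so that $g(\tau(s))\to0$. Integrating $dg/ds=-f/w$ gives

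$$q\equiv\frac gf\bigg|_{\tau(0)}=\int_0^\infty\frac{e^{-s}\,ds}{w(\tau(s))}.$$

Hence $\operatorname{Re}q>0$ everywhere. In particular $g$ has no zeros, and $-\partial_\tau\log g=1/q$ has positive real part.

The second flow is $\dot\tau=q$, where $|q|\le1/c$. For $v_k=-\partial_{z_k}\log g$ we have

$$\partial_\tau v_k=\partial_{z_k}\frac1q=\frac{v_k-u_k}q.$$

Along the flow this reads $dv_k/ds=v_k-u_k$, and therefore

$$v_k(\tau(0))=\int_0^Se^{-s}u_k(\tau(s))\,ds+e^{-S}v_k(\tau(S)).\tag{A1}$$

The Schwarz–Pick lemma, applied to $q$ as a function of $z_k$, gives

$$|v_k-u_k|=|\partial_{z_k}q|/|q|\le1/\operatorname{Re}z_k.$$

Any holomorphic function of $\tau\in\mathbb H$ with nonnegative real part is bounded by $C(1+|\tau|^2)/\operatorname{Re}\tau$, and this applies to $u_k$. The last term of (A1) thus vanishes as $S\to\infty$. We conclude that $v_k$ is an average of values of $u_k$, so $\operatorname{Re}v_k\ge0$. ∎

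## Appendix B: The average over a Gaussian matrix

In this appendix we prove Theorem 4.

**Sufficiency.** Write $V=\sum_\alpha g_\alpha E_\alpha$, with independent standard Gaussians $g_\alpha$ and Hermitian $E_\alpha$. Define

$$\mathcal C(U)=\sum_\alpha E_\alpha\operatorname{Tr}(E_\alpha U).$$

By (17), $\operatorname{Re}U\ge0$ implies $\operatorname{Re}\mathcal C(U)\ge0$. Fix the masses. On the set $\Omega$ of matrices with $\operatorname{Re}X>0$ put

$$F_0(X)=\prod_b{\det}^{-p_b}(X+y_b+iH_b),\qquad F_t(X)=\langle F_0(X+i\sqrt t\,V)\rangle,\quad0\le t\le1.$$

We define gradients by $dF=\operatorname{Tr}(\nabla F\,dX)$ and write $\partial_E$ for the derivative in the direction $E$. The initial data

$$U_0=-\nabla\log F_0=\sum_bp_b(X+y_b+iH_b)^{-1},\qquad u_{b,0}=-\partial_{y_b}\log F_0$$

are bounded on $\Omega$ and have nonnegative real part. Let $\Omega_\varepsilon=\{\operatorname{Re}X\ge\varepsilon\}$.

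We first construct a candidate for $-\nabla\log F_t$ by the method of stochastic characteristics. Let $\mathcal S$ be the set of continuous matrix functions $U(t,X)$ that are holomorphic in $X\in\Omega$, with $\operatorname{Re}U\ge0$ and $\|U\|\le\sup\|U_0\|$. By Cauchy's estimate they have a common Lipschitz constant on each $\Omega_\varepsilon$. Let $B_\tau$ be a Hermitian Brownian motion with $B_1$ distributed as $V$. For $U\in\mathcal S$ solve

$$X_\tau=X+iB_\tau+\int_0^\tau\mathcal C\big(U(t-r,X_r)\big)\,dr,\qquad0\le\tau\le t.\tag{B1}$$

For each Brownian path this is an ordinary differential equation. Its solution satisfies $\operatorname{Re}X_\tau\ge\operatorname{Re}X$, exists up to time $t$, and is holomorphic in $X$. Thus $(\Phi U)(t,X)=\langle U_0(X_t)\rangle$ defines a map of $\mathcal S$ into itself. Gronwall's inequality gives

$$\sup_{\Omega_\varepsilon}\|\Phi U-\Phi U'\|(t)\le K_\varepsilon\int_0^t\sup_{\Omega_\varepsilon}\|U-U'\|(r)\,dr.$$

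The iterates of $\Phi$ therefore converge on every $\Omega_\varepsilon$ to a fixed point $U\in\mathcal S$. Using this $U$ in (B1), we set $u_b(t,X)=\langle u_{b,0}(X_t)\rangle$. This function is holomorphic on $\Omega$ and has nonnegative real part.

Next we identify $U$ and $u_b$. On $\Omega_R$ we have $\|U_0\|\le\sum_bp_b/R$. For large $R$ it follows that

$$\big\langle|F_0(X+i\sqrt t\,V)/F_0(X)-1|\big\rangle\le\tfrac12,\qquad X\in\Omega_R.$$

So $\tilde U=-\nabla\log F_t$ and $\tilde u_b=-\partial_{y_b}\log F_t$ exist on $\Omega_{R+1}$, and they are bounded there together with their $X$-derivatives. Let $\tilde u$ stand for either of them. The heat equation $\partial_tF_t=-\frac12\sum_\alpha\partial_{E_\alpha}^2F_t$ implies

$$\partial_t\tilde u=\partial_{\mathcal C(\tilde U)}\tilde u-\frac12\sum_\alpha\partial_{E_\alpha}^2\tilde u.$$

The paths (B1) do not leave $\Omega_{R+1}$, so Itô's formula gives

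$$\langle\tilde u(0,X_t)\rangle-\tilde u(t,X)=\int_0^t\big\langle\partial_{\mathcal C(U-\tilde U)}\tilde u\,(t-\tau,X_\tau)\big\rangle\,d\tau.\tag{B2}$$

For $\tilde u=\tilde U$ the left side is $U-\tilde U$, and Gronwall's inequality yields $\tilde U=U$ on $\Omega_{R+1}$. Equation (B2) then also gives $\tilde u_b=u_b$ there. By analytic continuation,

$$\nabla F_t=-UF_t,\qquad\partial_{y_b}F_t=-u_bF_t$$

throughout $\Omega$. The first identity is a homogeneous linear differential equation along every segment, so $F_t$ has no zeros in $\Omega$. The second gives the required sign. Taking $t=1$ and $X$ a small positive multiple of the identity, which can be absorbed in the masses, proves that (14) is passive.

**Necessity.** Write $V_v=v^\dagger Vv$. Suppose that $V$ is passive disorder and that $c=\langle V_vV_w\rangle<0$ for some unit vectors $v,w$. In (14) take

$$p_1=1,\qquad p_2=p,\qquad H_1=\Lambda(1-vv^\dagger),\qquad H_2=\Lambda(1-ww^\dagger).$$

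Divide each determinant by $(i\Lambda)^{L-1}$ and let $\Lambda\to\infty$. By Weyl's eigenvalue inequality the integrand is dominated by a power of $1+\|V\|$. The limit $\langle(y_1+iV_v)^{-1}(y_2+iV_w)^{-p}\rangle$ is therefore passive.

Now put $y_2=p/\kappa$ with $\kappa>0$, multiply by $y_2^p$ and let $p\to\infty$. We find that

$$\Big\langle\frac{e^{-i\kappa V_w}}{y_1+iV_v}\Big\rangle=e^{-\kappa^2\langle V_w^2\rangle/2}\,h(y_1+\kappa c),\qquad h(y)=\int_0^\infty e^{-yt-\langle V_v^2\rangle t^2/2}\,dt,$$

is passive in $y_1$. Since $c<0$ and $\kappa$ is arbitrary, $-h'/h$ is an entire function with nonnegative real part. It is then constant, which contradicts $h(y)\sim1/y$ as $y\to+\infty$. ∎
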